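# How Many Workers Can Multistart Use? Batch Complexity Bounds for Finding All Large Basins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a function with an $L$-Lipschitz gradient on the $n$-dimensional unit cube, evaluated in batches of $w$ points. The task is to find, with probability $1-\alpha$, an $\epsilon$-stationary point in every sublevel-set component of volume at least $p$. Let $J=\lceil p^{-1}\ln(1/(p\alpha))\rceil$. For fixed $n\ge 8$, $\alpha\le 1/4$, small $p$, and sufficiently small $\epsilon$, we prove that the optimal number of batches has order $(JL^2/\epsilon^2)^{n/(n+2)}/w$ for every $w\le J$. A derivative-free clustering algorithm attains this rate, and no randomized algorithm improves on it, even with gradients. For $n\ge19$ we prove that linear speedup ends at order $J$ workers. Up to constants, using $w>J$ workers saves a further factor between $(w/J)^{2/(n+2)}$ and $(w/J)^{20/(n+2)}$.

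## 1 Introduction

We study the cost of locating many local minima of

$$
\underset{x}{\text{minimize}}\ f(x)\qquad\text{subject to } x\in\mathcal D=[0,1]^n, \tag{1}
$$

where $f$ is a black box with an $L$-Lipschitz gradient that $w$ workers evaluate in synchronous batches. Larson and Wild [4] proposed a multistart algorithm for this setting and analyzed it as the number of batches tends to infinity. A user with a finite allocation also needs to know how many batches are required and how many workers are worth requesting.

*Which minima can be found?* A minimum in a tiny well can be found only by exhaustive search. We therefore consider *basins*, meaning connected components of strict sublevel sets, whose volume is at least $p$. We ask that an $\epsilon$-stationary point be evaluated in all of them with probability $1-\alpha$. Pure multistart does this by running a descent method from

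$$
J=\lceil \ell/p\rceil \text{ random points},\qquad \ell=\ln\frac1{p\alpha},
$$

at a cost of $O(JL^2/\epsilon^2)$ evaluations.

*How many evaluations are needed?* Suppose that $n\ge8$ is fixed, $\alpha\le1/4$, $p$ is below a constant, and the accuracy is high enough; Assumption 2 gives the details. We show that the optimal number of evaluations has order

$$
N=\left(JL^2/\epsilon^2\right)^{n/(n+2)}. \tag{2}
$$

The bounds match up to constants, including the logarithm in $J$.

*How many workers can be used?* Our algorithm spreads these evaluations evenly over any $w\le J$ workers. Further workers could refine the clustering, share a local run, or start speculative runs in the hope of joining them later. We prove that, for $n\ge19$, no strategy uses them efficiently: the additional speedup is at most of order $(w/J)^{20/(n+2)}$. In this regime, the number of workers that can be used efficiently has the same order as the number of starting points of pure multistart.

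Section 2 reviews earlier work and fixes notation. Section 3 presents the algorithm and its analysis. Section 4 constructs hard problems, and Section 5 uses them to prove the lower bound. Section 6 lists what remains open.

## 2 Background

### 2.1 Algorithms for finding multiple local minima

The single linkage and multilevel single linkage methods of Rinnooy Kan and Timmer [9, 10] cluster sampled points to avoid repeated descents to one minimum. Their analysis uses components of level sets, which a strictly descending local method cannot leave. The algorithm of [4] works in batches and also uses the points evaluated by local runs. It has been extended to asynchronous evaluations [5], and a variant for noisy objectives appears in [3]. The guarantees for these methods are asymptotic, and they count local runs rather than evaluations.

### 2.2 Notation

The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$. Norms are Euclidean unless marked otherwise.

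**Assumption 1.** *The gradient of $f$ is $L$-Lipschitz on $\mathcal D$, the constant $L$ is known, and $0<\epsilon\le L$.*

A point $x$ is $\epsilon$-*stationary* if

$$
\chi(x)=L\,\|x-\operatorname{proj}_{\mathcal D}(x-\nabla f(x)/L)\|\le\epsilon .
$$

A basin is *resolved* once an $\epsilon$-stationary point in it has been evaluated. Let $R(w)$ be the least number of batches, of at most $w$ evaluations each, with which some randomized algorithm resolves all basins of volume at least $p$ with probability at least $1-\alpha$, for every $f$ satisfying Assumption 1. Our upper bound uses function values only. Our lower bound allows every evaluation to return the gradient too.

Put $\omega=\max\{1,w/J\}$. The lower bound needs the following assumption, in which $p_0>0$ and $C_*\ge1$ depend only on $n$.

**Assumption 2.** *The parameters satisfy*

- (A) *$n\ge8$, $0<\alpha\le1/4$, and $0<p\le p_0$;*
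- (B) *$(L/\epsilon)^n\ge J(\omega\ell)^{C_*}$.*

For given $p$, $\alpha$, and $w$, part (B) holds for all small $\epsilon$. For $w\le J$ and fixed $\alpha$, it allows $p$ to be within a polylogarithmic factor of $(\epsilon/L)^n$.

### 2.3 Previous complexity results

The cost of finding *one* $\epsilon$-stationary point, anywhere in $\mathcal D$, is well understood. Take $L=1$. Vavasis [12] obtained $O(\epsilon^{-2n/(n+2)})$ by starting descent from the best point of a grid, and Bubeck and Mikulincer [2] improved the exponent to $2(n-1)/(n+1)$. Ou, Paudice, and Wang [8] proved that the optimal randomized exponent is $2n/(n+4)$ for $n\ge6$. On $\mathbb R^n$ with a bounded initial gap, the optimal exponent is two for $n\ge7$ by Zhou, Liu, and Suzuki [14], and for $n\ge 6$ by [8]. The exponent in (2) shows that resolving all large basins of the cube is polynomially harder than finding one stationary point in it.

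The study of batched queries goes back to Nemirovski [6]. Results on rounds for finding one stationary point or one discrete local minimum appear in [1, 2, 13]. None of these works treats several basins.

Several of our tools come from this literature. Balancing a grid against descent is due to [12], and rounding to a grid and using components of low vertices appear in [8]. The maze of Section 4.2, a random channel through nested platforms, has the design of the hard family in [14]; see also [8]. We prove the batch version that we need. Folding a long strip into a box is a familiar device (see, e.g., [11]), as is pointer chasing [7]. The main new ingredient is a network of mazes in which both the route of each large basin and the mergers between routes are hidden.

## 3 A batch, derivative-free algorithm

The local method is projected descent with finite differences.

> **Algorithm 1: One descent step from $x$**
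>
> 1. Estimate $\nabla f(x)$ by $g$, using one-sided differences of length $\epsilon/(4L\sqrt n)$ inside $\mathcal D$.
> 2. Set $s=\operatorname{proj}_{\mathcal D}(x-g/L)-x$.
> 3. If $L\|s\|\le\epsilon/2$, stop. Otherwise move to $x+s$ and evaluate $f$ there.

**Lemma 1.** *Under Assumption 1, if Algorithm 1 stops then $\chi(x)\le\epsilon$. Otherwise $f(x+\theta s)\le f(x)-\theta\epsilon^2/(16L)$ for all $\theta\in[0,1]$.*

*Proof.* We have $\|g-\nabla f(x)\|\le\epsilon/8$, and projections are nonexpansive. This gives the first claim. The projection inequality gives $g^Ts\le-L\|s\|^2$. If $L\|s\|>\epsilon/2$, then

$$
f(x+\theta s)-f(x)\le\theta\left(-L\|s\|^2+\tfrac{\epsilon}{8}\|s\|+\tfrac L2\|s\|^2\right)\le-\tfrac{\theta L}{4}\|s\|^2 ,
$$

which gives the second. $\square$

Once a run has descended a little, it is safely below the rim of its basin. It can then move across a coarse grid, shared by all runs, without leaving the basin. Two grid vertices are *adjacent* if they belong to a common grid cube.

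> **Algorithm 2: Descend, link, descend**
>
> Given $J'\ge w$ starting points, set $\nu=\lceil (J'L^2/\epsilon^2)^{1/(n+2)}\rceil$ and $\kappa=nL/(8\nu^2)$.
>
> Evaluate $f$ on the grid of spacing $1/\nu$. Then divide the starting points evenly among the workers. For each starting point $x_0$:
>
> 1. Repeat Algorithm 1 until it stops, which ends this run, or reaches a point $x_1$ with $f(x_1)\le f(x_0)-3\kappa$.
> 2. Let $v_1$ be the lowest vertex of a grid cube containing $x_1$. Let $\mathcal C$ be the component of $v_1$ in the graph of vertices with $f\le f(x_0)-\kappa$.
> 3. Repeat Algorithm 1 from the lowest vertex $v^*$ of $\mathcal C$ until it stops.

**Theorem 1.** *Under Assumption 1, in any dimension, Algorithm 2 resolves every basin that contains a starting point. It uses at most*

$$
C\,\frac{(J'L^2/\epsilon^2)^{n/(n+2)}+J'}{w}
$$

*batches. With $J'=\max\{J,w\}$ independent uniform starting points, it resolves all basins of volume at least $p$ with probability at least $1-\alpha$.*

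*Proof.* Round the coordinates of a point $z$ independently and without bias to neighboring grid values. The resulting vertex $v$ satisfies $\mathbb Ef(v)\le f(z)+\frac L2\mathbb E\|v-z\|^2\le f(z)+\kappa$. Hence the smallest grid face containing $z$ has a vertex of value at most $f(z)+\kappa$. Also, on a segment within one grid cube, $f$ exceeds the larger endpoint value by at most $\kappa$.

It follows that $f(v_1)\le f(x_0)-2\kappa$. Together with Lemma 1, these facts also join $x_0$ to the final point of its run by a path on which $f\le f(x_0)$. The run therefore resolves every basin containing $x_0$.

Let $z$ lie on the polygonal path traced in step 3. Let $\mathcal V(z)$ consist of the vertices of its smallest face that have value at most $f(x_0)-\kappa$. This set is nonempty because $f(z)\le f(v^*)\le f(x_0)-2\kappa$. Its members are mutually adjacent, and $\mathcal V(z)\subseteq\mathcal V(z')$ for $z'$ near $z$. The component containing $\mathcal V(z)$ is thus locally constant along the path, so it equals $\mathcal C$. Consequently $f(z)\ge f(v^*)-\kappa$.

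By Lemma 1, steps 1 and 3 together call Algorithm 1 at most $64L\kappa/\epsilon^2+2$ times. Each call takes at most $n+1$ evaluations, and step 2 takes none. The number of batches is therefore at most

$$
\lceil(\nu+1)^n/w\rceil+C\lceil J'/w\rceil\left(1+L^2/(\nu\epsilon)^2\right),
$$

which gives the stated bound.

For the last claim, note that any two basins are nested or disjoint. Every basin of volume at least $p$ belongs to a maximal nested family of such basins. By choosing members whose levels decrease to their infimum, we can write the intersection of the family as that of a decreasing sequence. It therefore has volume at least $p$. Distinct maximal families contain disjoint members, so there are at most $1/p$ such intersections. The probability that one of them contains no starting point is at most $p^{-1}\exp(-pJ)\le\alpha$. $\square$

## 4 Hard problems with known minima

We now assume $n\ge8$ and put

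$$
m=n-1,\qquad \gamma=\frac{55}{8n-63},\qquad\delta=10^{-4}.
$$

We work at a scale where the gradient tolerance and the Lipschitz constant both have order one. Points are written $(t,y)\in\mathbb R\times\mathbb R^m$, and the coordinate $t$ is called *time*.

The hard function is a drainage system carved into a flat plateau. Large reservoirs supply the volume of the basins. Each reservoir drains through a sequence of cells, and the outlet of each cell is hidden behind a maze.

### 4.1 Troughs

For nonnegative functions $e$ and $q$, define

$$
\theta=\min\{1,q/e\},\qquad T(e,q)=e(1-\theta)^2,
$$

with $\theta=1$ where $e=0$. We call $T$ a *trough* of *depth* $e$.

**Lemma 2.** *Let $e$ and $q$ have locally Lipschitz gradients on a convex set. Suppose that on $\Omega=\{q<e\}$ their second derivatives are bounded by $C$, and that $\|\nabla e\|^2\le Ce$ and $\|\nabla q\|^2\le Cq$ there. Then $T$ has the $C$-Lipschitz gradient*

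$$
\nabla T=(1-\theta^2)\nabla e-2(1-\theta)\nabla q. \tag{3}
$$

*Proof.* On $\Omega$, formula (3) follows by differentiation, and $\|\nabla\theta\|\le C/\sqrt e$. The right side of (3) thus has a bounded derivative on $\Omega$. It tends to zero at the boundary of $\Omega$, where either $\theta\to1$ or $e\to0$. Both $T$ and the right side vanish off $\Omega$, and the claim follows. $\square$

A query *touches* a trough if the trough is positive there. By (3), an untouched trough contributes nothing to the value or the gradient.

Write $T[e,A]$ for the trough with depth $e=e(t)$ and $q=\rho^2$, where $\rho=\operatorname{dist}(y,A(t))$ and $A(t)$ is an axis-parallel box. If $A(t)$ is a point, the trough is a *channel*. We call $T[e,A]$ *regular* if $|e'|\le C\sqrt e$, $|e''|\le C$, and the faces of $A$ have speed at most $C$ and acceleration at most $C/\sqrt e$. Lemma 2 applies to regular troughs.

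All motions use the profile $\phi(s)=3s^2-2s^3$ on $[0,1]$, rescaled to the stated duration. A trough *fades in* or *fades out* when its depth is multiplied by $\phi$ or by $1-\phi$. Note that $(\phi')^2\le12\min\{\phi,1-\phi\}$. Hence, for a depth in $[1,\Delta^2]$ with bounded first and second derivatives, fading over a duration $\Delta$ gives a regular trough. So does moving the faces by $O(\Delta)$ over that duration.

**Lemma 3.** *Let $F=H(t)-\sum_iT[e_i,A_i]$ with one or two regular troughs. If there are two, let $A_1$ be a point of $A_2$. Then $\|\nabla F\|\ge c(\eta+|\sigma|)$, where*

$$
\eta=\sum_i\rho_i(1-\theta_i),\qquad \sigma=H'-\sum_{i:\,\theta_i\le1/2}e_i' .
$$

*Proof.* We have $\nabla_yF=\sum_i4(1-\theta_i)(y-\operatorname{proj}_{A_i}y)$. If there are two terms, their inner product is nonnegative. Thus $\|\nabla_yF\|\ge2\eta$.

Next, $\partial_tF=H'-\sum_i(1-\theta_i^2)e_i'+O(\eta)$. If $\theta_i\le1/2$, then $\theta_i^2|e_i'|\le C\sqrt{\theta_ie_i}=C\rho_i\le C\eta$. If $\theta_i>1/2$, then $(1-\theta_i^2)|e_i'|\le C(1-\theta_i)\rho_i\le C\eta$. Hence $\partial_tF=\sigma+O(\eta)$. $\square$

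An *opening* turns a descending channel into a channel in a rising floor. Start with $H-T[d,\{a\}]$, where $H'-d'=-1$. For local times $0\le t\le1+\Delta$, use

$$
F=H-T[e,\{a\}]-T[d-e,A(t)],\qquad 
e(t)=\begin{cases}t^2,&t\le1,\\2t-1,&t\ge1.\end{cases}
$$

Here $A(t)=\{a\}$ until time 1 and then grows to a prescribed box centered at $a$.

We will always have $2e\le d$, so that $\theta_2\le\theta_1$. If $\theta_1\le1/2$, then $\sigma=-1$. If $\theta_2\le1/2<\theta_1$, then $\sigma=e'-1$. This equals 1 for $t\ge1$, while for $t<1$ we have $e'=2\sqrt e\le3\rho_2\le6\eta$. By Lemma 3, at every point of an opening,

$$
\text{either }\ \|\nabla F\|\ge c\ \text{ or }\ \theta_1,\theta_2>1/2. \tag{4}
$$

### 4.2 Mazes

**Lemma 4.** *There is $c_1>0$ such that the following holds for every integer $u\ge1$, every $X\ge Cu^\gamma$, and every $e_0\in[1,3X]$. There is a random sum of troughs $U$ on $[0,\tau]\times\mathbb R^m$, called a maze of size $X$, with these properties. Its duration $\tau\le2X$ is deterministic and does not depend on $e_0$.*

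- (a) *$0\le U\le e_0+2t$, and $U=0$ when $\|y\|_\infty\ge2X^{4/5}$. The gradient of $t-U$ is $C$-Lipschitz and has norm at least $c$.*
- (b) *$U$ begins and ends as a single channel of depth $e_0+2t$. This channel is at rest at $0$ when $t=0$, and at rest at an exit $b$ when $t=\tau$. The exit is uniform on $[-X^{4/5},X^{4/5}]^m$.*
- (c) *Some troughs are designated as final, and the others are jointly independent of $b$. An algorithm that uses batches of at most $u$ queries touches a final trough within $c_1Xu^{-\gamma}$ batches with probability at most $\delta/2$.*

*Proof.* Let $x_*=C_0u^{45/(8m-55)}$ with $C_0$ large. We construct mazes for all $X\ge x_*$ by induction. Let $N_X$ be the index of the first batch that touches a final trough. We maintain an integer $Q_X\le X$ and a number $\delta_X$ such that every algorithm satisfies

$$
\mathbb E\min\{N_X,Q_X\}\ge(1-\delta_X)Q_X. \tag{5}
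$$

Put $d(t)=e_0+2t$, which is at most $7X$ for $t\le 2X$.

For $X<x_*^{11/9}$, take one final channel of depth $d$ that moves from $0$ to $b$ in time $X^{4/5}$. Lemma 3 applies with $\sigma=\pm1$, and (5) holds with $Q_X=1$ and $\delta_X=0$.

*Construction.* For larger $X$, let $x=X^{9/11}$, $s=\lfloor x^{2/9}\rfloor$, $D=X^{4/5}=x^{44/45}$, and $r=2x^{4/5}$. Draw $a_1,\dots,a_{s+1}$ independently and uniformly from $[-D,D]^m$. Start with a channel of depth $d$ at $0$, and do the following for $i=1,\dots,s$.

1. Move the channel to $a_i$ in time $D$.
2. Perform an opening to the box $A_i=a_i+[-r,r]^m$ in time $1+r$. Let $k_i$ be the resulting depth of the box trough.
3. Keep $T[k_i,A_i]$, and continue the channel by an independent maze $U_i$ of size $x$ and initial depth $1+2r$, translated by $a_i$. Its exit is at $a_i+b_i$.
4. For a time $r$, use $T[d-(1-\phi)k_i,\{a_i+b_i\}]+T[(1-\phi)k_i,A_i]$.

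Finally, move the channel to $b=a_{s+1}$ in time $D$.

The durations satisfy $\tau_X/X\le\tau_x/x+Cx^{-1/45}$. Sizes at least double from one level to the next, so $\tau_X\le2X$ if $C_0$ is large. Since $\sqrt{7X}\le x^{4/5}$, all new troughs are regular, and the channel of step 4 stays inside $A_i$. Values and gradients agree at the junctions.

Lemma 3 with $H=t$ gives $|\sigma|\ge1$ in steps 1 and 4, and together with (4) it covers step 2. In step 3, the function $t-U$ is a translate of $t-U_i$ inside $A_i$, up to a constant, and has time derivative 1 outside $A_i$. The constants in (a) therefore do not accumulate over levels. This proves (a) and (b).

*Hardness.* Let *link $i$* consist of the channel moving to $a_i$ and the channel of the preceding step 4, if any. Let *room $i$* consist of the remaining troughs of steps 2–4 for that $i$. Link $s+1$ is designated as final.

Run the algorithm against a modified oracle in stages $i=1,\dots,s$. In stage $i$, all rooms and links with index above $i$ are deleted. The stage ends after a batch touches a final trough of $U_i$, or after $Q_x$ batches. Since $U_i$ is independent of $a_i$ and of the earlier stages, (5) shows that each stage has expected length at least $(1-\delta_x)Q_x$.

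Call a query *bad* if it would touch a deleted trough. Each query of stage $i$, if made, equals the corresponding query in the run where the final troughs of $U_i$ are also deleted. That query is independent of $b_i$, of the later points $a_j$, and of the later mazes. Its time coordinate selects at most one deleted room and one deleted link.

It touches the room with probability at most $(3x^{4/5}/D)^m$. The center of link $j$ is a convex combination of $a_{j-1}+b_{j-1}$ and $a_j$ with deterministic weights, one of which is at least $1/2$. Using the randomness of $b_{j-1}$ or of $a_j$, we see that the link is touched with probability at most $(2\sqrt{7X}/x^{4/5})^m$. Both bounds are at most $Cx^{-8m/45}$.

There are at most $uX$ queries to consider. If none is bad, the real and modified runs agree throughout the stages, and link $s+1$ is not touched. Thus (5) holds with

$$
Q_X=sQ_x,\qquad \delta_X=\delta_x+Cu\,x^{(55-8m)/45}.
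$$

Because $m\ge7$, summing over levels gives $\delta_X\le\delta/4$ for large $C_0$. Multiplying the rounding losses gives $Q_X\ge X/(2x_*^{11/9})\ge cXu^{-\gamma}$. Finally, (5) implies $\mathbb P(N_X\le Q_X/2)\le2\delta_X$, which proves (c). $\square$

### 4.3 Networks

Given integers $u,k\ge1$ and a large real number $\Lambda$, define $Q$, $W$, $M$, and $K$ by

$$
Q=c_1\Lambda u^{-\gamma},\quad 500u^3Q\,(W/\Lambda)^{m-1}=\delta/4,\quad M=W^2,\quad K=4\lfloor M/(256\Lambda)\rfloor. \tag{6}
$$

Then $W\asymp u^{(\gamma-3)/(m-1)}\Lambda^{(m-2)/(m-1)}$, and the exponent of $\Lambda$ lies in $[5/6,1)$. We assume $\Lambda\ge(2uk)^{C_1}$ with $C_1$ large. Then Lemma 4 applies with $X=\Lambda$, the ratio $u/\Lambda$ is as small as we need, and

$$
3\Lambda^{4/5}\le W\le\frac{\Lambda}{500u^2k},\qquad K\ge16k,\qquad Q\ge1/\delta. \tag{7}
$$

A *network* is a function $F$ equal to $M$ minus the troughs described below. All of them lie in $|t|\le M/8$. Put $h(t)=M/2-t$ and $d(t)=M-h(t)$, and write $y=(z,\xi_1,\xi_2)$ with $z\in\mathbb R^{m-2}$.

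**Cells.** There is a cell $(i,a,j)$ for each *layer* $1\le i\le K$, *position* $1\le a\le4k$, and *lane* $1\le j\le u$. The $u$ cells with the same $(i,a)$ form a *bundle*. A cell has center and box

$$
o=\bigl(0,\ 10W(au+j),\ (-1)^i10W\bigr),\qquad A=o+[-2\Lambda,2\Lambda]^{m-2}\times[-W,W]^2 .
$$

It passes through the phases in Table 1. The random choices of different cells are independent.

*Table 1: The phases of a cell.*

| Phase | Duration | Description |
|---|---|---|
| 1 | $\Lambda$ | $T[d,A]$ fades in. |
| 2 (intake) | $\Lambda$ | $T[d,A]$ is kept. |
| 3 | $\Lambda$ | The box shrinks to $\{o\}$. |
| 4 | $1+\Lambda$ | An opening from $\{o\}$ to $A$ creates a channel of depth $e$ and the *room* $T[d-e,A]$. |
| 5 | $\tau$ | The channel continues as a maze of size $\Lambda$, translated by $o$. |
| 6 | $\Lambda$ | The channel moves from the exit to $o+(z^*,0,0)$, with $z^*$ uniform on $[-\Lambda,\Lambda]^{m-2}$. |
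| 7 (outlet) | $\Lambda$ | The channel rests until a random time $t^*$ and then ends in a *gate*. |
| 8 | $\Lambda$ | The room fades out. |

The room is present throughout phases 5–7. There $e'=2$ and $\Lambda\le e\le20\Lambda$, so its floor $H=h+e$ has slope 1. By (7), the maze and the channel stay inside $A$.

The intake of layer $i$ starts at time $(i-1)\Pi$, where $\Pi=4\Lambda+1+\tau\le7\Lambda$. The outlet of a layer thus coincides with the intake of the next, while layers $i$ and $i+2$ do not overlap in time. Apart from their gates, different cells have disjoint supports.

**Gates.** A gate is a pit or a pipe.

A *pit* is a resting channel of depth $H-\tilde h$. Its floor $\tilde h$ equals $(1-\phi)h$ for a time $W$, and then $\phi H$ for a time $W$.

A *pipe* leads to a target cell $(i+1,a',j')$ with $|a'-a|\le2$. Its center $c(t)$ moves in three legs. First $\xi_2$ moves to $0$ in time $10W$. Then $\xi_1$ moves to that of the target's center in time $30uW$. Finally $\xi_2$ does the same in time $10W$. Let $O$ be $M$ minus the rooms of layer $i$ and the intakes of layer $i+1$. The pipe is the trough $T(O-h,\|y-c(t)\|^2)$.

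Either gate lasts at most $50uW$ and stays within distance $W$ of its center. Its $\xi_1$-coordinates lie in the *reach* of the cell,

$$
[\,10W((a-2)u+1)-W,\ \ 10W(a+3)u+W\,].
$$

Divide the outlet phase into $5u$ equal *windows*, one for each class $(a\bmod 5,\,j)$. Draw $t^*$ uniformly from the first half of the cell's window. By (7), the gate ends within the window. Cells of the same layer and class have disjoint reaches, so gates never meet.

The *zone* of a cell is the random set

$$
\{t^*\le t\le t^*+50uW,\quad \|z-z^*\|_\infty\le W,\quad \xi_1\text{ in the reach}\}.
$$

Changing the gate of a cell changes $F$ and $\nabla F$ only in its zone. We say that the cell is *hit* when its zone is queried.

**Reservoirs.** For $r=1,\dots,k$ and $a=2r-1$, replace phase 1 of cell $(1,a,1)$ as follows. Extend its box in the $\xi_1$-direction up to $10W(a+1)u$. A trough of depth $d$ on this box fades in during $[-M/8,-M/8+\Lambda]$. Its box shrinks to $A$ during $[-2\Lambda,-\Lambda]$, and the trough is then kept until the intake. The part of the extended box between fading in and shrinking is a *reservoir*. There $F=h\le5M/8$.

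By (6), each reservoir has volume at least $cV$, where

$$
V=uM^2\Lambda^{m-2}\asymp u^{4-\gamma}M^{(n+2)/2}. \tag{8}
$$

The network lies well inside a box of volume at most $CkV$ whose sides in the $y$-directions are at most $8\Lambda$.

**Lemma 5.** *For every choice of gates and every outcome, $0\le F\le M$, $\|\nabla F\|\le CW$, and $\nabla F$ is $C$-Lipschitz. Each pit has a basin that contains every reservoir connected to it by a sequence of pipes. This basin has exactly one stationary point, at which $F=0$. In the basin, $\|\nabla F\|\ge c$ outside the zone of the pit.*

*Proof.* The bounds on $F$ and $\nabla F$ follow from the construction and (3). All troughs other than pipes are regular. We check the smoothness of pipes below, and we show that outside the pits

$$
\|\nabla F\|\ge c\,(M-F)/M. \tag{9}
$$

*Away from gates.* On a maze or its outgoing channel, Lemmas 3 and 4 give $\|\nabla F\|\ge c$. Elsewhere, apply Lemma 3 with the constant $M$ in place of $H$. If all $\theta_i>1/2$, then $M-F=\sum e_i(1-\theta_i)^2\le\sqrt{2M}\,\eta$, which gives (9). Otherwise, either (4) applies or there is a single trough. The depth $\tilde e$ of that trough satisfies $|\tilde e'|\ge\tilde e/M$ in every phase, so $|\sigma|\ge(M-F)/M$.

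*On a pipe.* Here $O=M-T_0$, where $T_0$ is the room on the first leg, is absent on the second, and is the target's intake on the third. Let $e_0$ and $\theta_0$ be its depth and ratio, with $\theta_0=1$ on the second leg.

We have $O-h\ge e_0\theta_0$ and $\|\nabla_yO\|^2\le16e_0\theta_0$. Moreover $O-h\ge1$ on the first two legs, and $\partial_t(O-h)=\theta_0^2$ on the third. Hence $\|\nabla(O-h)\|^2\le C(O-h)$, and Lemma 2 applies. At its start, the pipe agrees with the channel to first order. At its end it vanishes, since $O=h$ within distance $W$ of its center.

With $q=\rho^2=\|y-c(t)\|^2$, formula (3) gives

$$
\nabla F=\theta^2\nabla O+(1-\theta^2)\nabla h+2(1-\theta)\nabla q .
$$

Also $M-F\le2M(1-\theta^2\theta_0^2)$. It therefore suffices to find a bounded direction in which the derivative of $F$ has magnitude at least $c(1-\theta^2\theta_0^2)$.

Along $(1,c')$, the function $q$ has derivative zero. On the last two legs, $\partial_tO=-(1-\theta_0^2)$ and $c'\cdot\nabla_yO\le0$. The derivative of $F$ along $(1,c')$ is then at most $-(1-\theta^2\theta_0^2)$. On the first leg with $\rho\le2$, this derivative is at most $-1/2$, because $\theta\le4/(O-h)$, $\|\nabla O\|\le C\sqrt{O-h}$, and $O-h\ge\Lambda$.

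On the first leg with $\rho>2$, use the direction $(1,v)$ with $v=c'+(y-c)/(2\rho)$. The vector $\nabla_yO$ is a nonnegative multiple of the direction of motion. Thus $v\cdot\nabla_yO\ge0$ is clear unless $\nabla_yO\ne0$ and $y$ lies behind $c$. In that case $c$ has traveled between $W$ and $3W$, so $\|c'\|\ge1/2$ and again $v\cdot\nabla_yO\ge0$. Since $\partial_tO=1-\theta_0^2$, the derivative of $F$ is at least

$$
\theta^2(1-\theta_0^2)-(1-\theta^2)+2(1-\theta)\rho\ \ge\ 1-\theta^2\theta_0^2 .
$$

This proves (9).

*In a pit.* Lemma 3 applies with $\sigma=\tilde h'$ or $\sigma=1$. A stationary point must therefore have $\rho=0$ and $\tilde h'=0$. This happens only at time $t^*+W$, where $F=0$.

Now take all cells that drain to a given pit, together with their gates and reservoirs. Each cell has one gate, so these form a union of components of $\{F<M\}$ that contains no other pit. Every component of $\{F<3M/4\}$ within this union contains a local minimizer. As there is only one stationary point, there is only one such component. It is the required basin. $\square$

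We next bound the chance of hitting a cell cheaply. The *territory* of a cell is the union of two deterministic sets: its box during phases 5–7, and all points with $t$ in its window and $\xi_1$ in its reach. The cell's random choices have no effect outside its territory, and each point lies in at most two territories.

Order the queries within each batch. At any moment, the *work* spent on a cell is $\sum_r\lceil n_r/u\rceil$, where $n_r$ counts the queries of batch $r$ made so far in its territory. The cell is *lucky* if it is hit by a query after which its work is at most $Q$.

**Lemma 6.** *For any fixed choice of gates and any algorithm, each cell is lucky with probability at most $\delta$.*

*Proof.* Condition on all other cells, and split the queries in the territory into batches of at most $u$. First delete the cell's gate and its channel in phases 6 and 7. By Lemma 4, the first $Q$ batches then touch a final trough of the maze with probability at most $\delta/2$.

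Now delete the final troughs too. The first $Q$ batches of this run contain at most $uQ$ queries, which are independent of $(b,z^*,t^*)$. Each of them would touch the deleted channel with probability at most $C\Lambda^{-3m/10}+C\Lambda^{-(m-2)/2}\le C\Lambda^{-2}$. Each lies in the zone with probability at most $500u^2(W/\Lambda)^{m-1}$.

If none of these events occurs, both runs agree with the real one for these batches, and the cell is not lucky. By (6), the total probability is at most $\delta/2+Cu/\Lambda+\delta/4\le\delta$. $\square$

### 4.4 Folding

**Lemma 7.** *Let $\mathcal R=\prod_{i=0}^m[0,b_i]$ have volume at most $(S/2)^n$, with $b_i<S/2$ for $i\ge1$. There is a smooth injection $\Psi:\mathcal R\to(S/4,3S/4)^n$ with $\|D\Psi\|\le C$, $\|(D\Psi)^{-1}\|\le C$, and $\|D^2\Psi\|\le C/S$.*

*Proof.* Put $a_0=1$ and $a_i=2a_{i-1}b_i/S\le1$. Consider the shear $\zeta_0=t$, $\zeta_i=y_i+a_it$. The volume condition gives $0\le\zeta_m\le S$.

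Suppose two points have equal $\zeta_m$ and have the other $\zeta_i$ congruent modulo $S$. If $\Delta\zeta_i=0$ with $i\ge1$, then $a_i|\Delta t|\le b_i$, so $a_{i-1}|\Delta t|\le S/2$. Hence $|\Delta\zeta_{i-1}|<S$, which forces $\Delta\zeta_{i-1}=0$. By induction, the two points coincide.

The $m$-torus embeds in $\mathbb R^{m+1}$ with a collar. Fix a smooth embedding $E:(\mathbb R/\mathbb Z)^m\times[0,1]\to(1/4,3/4)^n$, and take $\Psi=S\,E(\zeta/S)$. $\square$

## 5 The limit of concurrency

Place $P$ independent networks one after another along the time axis. Their gates are chosen as follows.

**Default gates.** Cells in layer $K$ or at position $4k$ have pits. At any other even position, cell $(i,a,j)$ has a pipe to $(i+1,a+2,j)$. At an odd position it has a pipe to $(i+1,a,\pi_{i,a}(j))$, where the $\pi_{i,a}$ are independent uniform permutations of the lanes. The reservoir at position $a=2r-1$ then drains through the lanes $X_1=1$, $X_{i+1}=\pi_{i,a}(X_i)$. We call this sequence of cells *stream $r$*.

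**Planted basins.** Each network is independently *planted* with probability $1/2$. To plant it, choose uniformly and independently:

- an integer $l\in(K/2,3K/4]$;
- a lane $j$;
- an integer $r^*\in(k,2k]$;
- a set $I\subseteq\{1,\dots,k\}$ of size $\lceil k/2\rceil$.

For each $r\in I$, redirect the cell of stream $r$ in layer $l+r-1$ to cell $(l+r,2r,j)$. Then give cell $(l+r^*,2r^*,j)$ a pit. We call the redirected cells and this last cell the *changed* cells. The default pipes join the cells $(l+r,2r,j)$ in sequence, so at least $k/2$ reservoirs drain into the planted pit.

To rule out a planted basin, an algorithm must inspect late cells of most streams. It can follow the streams, which takes many batches, or inspect most lanes, which takes many queries. The next lemma shows that combining the two does not help.

**Lemma 8.** *Let $u=\lceil w/(kP)\rceil$ and $\alpha\le1/4$. Suppose that an algorithm uses*

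$$
R\le\delta KQ\max\{1,kP/w\}
$$

*batches of at most $w$ queries, and hits every planted pit with probability at least $1-\alpha$. Then $\alpha\ge4^{-k}P/8$.*

*Proof.* The total number of queries is at most $wR\le\delta ukPKQ$. If $u\ge2$, then also $R\le\delta KQ$.

*Step 1: Few cells are explored.* Call a cell *active* once it has been hit or its work has reached $Q/2$. An active cell that is not lucky has at least $Q/2$ queries in its territory, so there are at most $4wR/Q$ such cells. There are $4ukPK$ cells in all. By Lemma 6, the final number $Z$ of active cells satisfies

$$
\mathbb EZ\le8\delta ukPK. \tag{10}
$$

*Step 2: Few streams are followed far.* Condition on the algorithm's seed, the random choices within all cells, the set of planted networks, and the gates of those networks. From now on, streams are those of unplanted networks.

Process the queries one at a time. When a cell $(i,a,j)$ with odd $a$ is hit, reveal $\pi_{i,a}(j)$. When more than half of a bundle has been hit, call it *heavy* and reveal its whole permutation. Each query is determined by the values revealed earlier. Given these values, the permutations are independent and uniform among their possible completions.

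Say that $X_i$ is *determined* if every step of the stream before layer $i$ has been revealed. If it is not, the first unrevealed step is uniform on at least $u/2$ lanes. The later permutations are independent of that step, and so

$$
\mathbb P(X_i=j\mid\text{revealed values})\le2/u\qquad\text{for every }j. \tag{11}
$$

Call layer $i$ of a stream *exceptional* in any of the following cases:

1. The stream's cell in that layer becomes active through a query made while $X_i$ is undetermined.
2. Its bundle becomes heavy.
3. The cell is lucky.

Whether a query activates a given cell is known before the query is answered. By (11), the expected total for the first case is thus at most $2\mathbb EZ/u$. The same bound holds for the second case by counting. Applying Lemma 6 conditionally on the gates bounds the expected total for the third case by $\delta kPK$. By (10), the expected number of exceptional layers, over all streams, is at most $33\delta kPK$.

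Say that layer $i$ is *passed* when $X_{i+1}$ becomes determined. Suppose that this layer is not exceptional. When $X_i$ became determined, the stream's cell was not active. It must afterwards have been hit with work above $Q$. Its work therefore grows by at least $Q/2$ between the determination of $X_i$ and that of $X_{i+1}$.

For one stream these intervals of queries are disjoint, so the numbers of batches they meet sum to at most $R+K$. The work added in an interval is at most the number of batches it meets plus $1/u$ times its number of queries in the territory. For $u\ge2$, the total over all streams is therefore at most

$$
kP(R+K)+2wR/u\le4\delta kPKQ .
$$

For $u=1$, work equals the number of queries, and the total is at most $2wR$, which obeys the same bound. Hence at most $8\delta kPK$ nonexceptional layers are passed.

In expectation, at most $41\delta kPK$ layers are passed in all. The expected number of streams for which $X_{K/2+1}$ is determined at the end is thus at most $82\delta kP$.

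*Step 3: Many plantings remain possible.* Consider an unplanted network at the end of the run. For a given $l$, call $r\le k$ *safe* if $X_{K/2+1}$ is undetermined for stream $r$ and at most $u/4$ cells of bundle $(l+r-1,2r-1)$ have been hit. Call $(l,j,r^*)$ *good* if at least $k/2$ indices are safe and cell $(l+r^*,2r^*,j)$ has not been hit. Let $G\le P$ be the sum, over unplanted networks, of the fraction of good triples.

At most $4Z/u$ bundles have more than $u/4$ hit cells, and $l$ takes $K/4$ values. The number of unsafe indices, averaged over $l$ and summed over networks, therefore has expectation at most $(82+128)\delta kP$. By Markov's inequality, triples with too few safe indices reduce $\mathbb EG$ by at most $420\delta P$.

The $ukK/4$ triples of a network specify distinct pit cells. By (10), triples whose pit cell is hit reduce $\mathbb EG$ by at most $32\delta P$. Hence

$$
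\mathbb EG\ge P/2-452\delta P\ge3P/8 .
$$

For each unplanted network, draw a fresh planting without applying it. Let $Y$ count the networks in which none of the cells it would change has been hit. Given a good triple, $I$ consists of safe indices with probability at least $2^{-k}$. By (11), each of the corresponding stream cells is then unhit with conditional probability at least $1/2$, independently of the others. Thus the conditional expectation of $Y$, given everything fixed or revealed in Step 2, is at least $4^{-k}G$.

*Step 4: Comparing planted and unplanted networks.* Say that a planted network is *missed* if none of its changed cells is hit. Let $E_0$ be the event that no network is missed, and $E_g$ the event that only network $g$ is missed. By hypothesis, $\sum_{g\ge1}\mathbb P(E_g)\le1-\mathbb P(E_0)\le\alpha$.

The runs with and without a given planting agree until a changed cell is hit. Since planting and not planting are equally likely, $\mathbb P(E_g)$ equals the probability that $E_0$ occurs and network $g$ is counted by $Y$. The event $E_0$ is determined by the information fixed or revealed in Step 2, in which we may include the applied plantings. Therefore

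$$
\alpha\ge\mathbb E[\mathbf 1_{E_0}Y]\ge4^{-k}\,\mathbb E[\mathbf 1_{E_0}G]\ge4^{-k}(3P/8-\alpha P)\ge4^{-k}P/8.\qquad\square
$$

**Theorem 2.** *Under Assumption 2, with $\beta=(8+\gamma n)/(n+2)$ and $\gamma=55/(8n-63)$,*

$$
R(w)\ \ge\ c\,\frac{N}{\min\{w,J\}}\ \omega^{-\beta}.
$$

*The bound holds even if gradients are available, and even if the algorithm need only resolve those basins of volume at least $p$ whose sole stationary point is a global minimizer.*

*Proof.* Choose

$$
S=c_2L/\epsilon,\qquad k=\lfloor\ell/4\rfloor,\qquad P=\lfloor c_3/p\rfloor,\qquad u=\lceil w/(kP)\rceil ,
$$

and choose $\Lambda$ so that the quantity in (8) is $V=C_3pS^n/k$. The constants $c_2$, $C_3$, and $c_3$ are specified below and do not depend on $p_0$ or $C_*$. For small $p_0$,

$$
kP\asymp J,\qquad u\asymp\omega,\qquad V\asymp(L/\epsilon)^n/J .
$$

Since $V$ is a constant times a product of powers of $u$ and $\Lambda$, Assumption 2(B) gives $\Lambda\ge(2uk)^{C_1}$ when $C_*$ is large.

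The $P$ networks lie in a box of volume at most $CPkV$. This is at most $(S/2)^n$ if $c_3$ is small relative to $1/C_3$. The exponent of $\Lambda$ in $V$ is $(m-2)(m+3)/(m-1)\ge n+1/3$. Since $S^n\ge V/C_3$, we obtain $8\Lambda<S/2$ when $C_1$ is large.

Apply Lemma 7. Define $\hat F=F\circ\Psi^{-1}$ on the image and $\hat F=M$ elsewhere. Because $\|\nabla F\|\le CW\le CS$, the gradient of $\hat F$ is $C_2$-Lipschitz for a constant $C_2$. Thus

$$
f(x)=\frac{L}{C_2S^2}\,\hat F(Sx)
$$

satisfies Assumption 1. Each query to $f$ can be simulated by at most one query to $F$.

By Lemma 5, each planted pit gives a basin of $f$ whose sole stationary point is a global minimizer. Its volume is at least $ckV/S^n$, which is at least $p$ when $C_3$ is large. The basin lies in $(1/4,3/4)^n$. At its points outside the image of the pit's zone,

$$
\chi\ge\min\{\|\nabla f\|,L/4\}\ge\min\{cL/S,L/4\}>\epsilon
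$$

when $c_2$ is small. A successful algorithm must therefore hit every planted pit.

Since $4^k\le(p\alpha)^{-1/2}$, the conclusion of Lemma 8 would give $(p\alpha)^{1/2}\ge c$. This is false for small $p_0$. Hence

$$
R(w)>\delta KQ\max\{1,kP/w\}\ge cMu^{-\gamma}\max\{1,J/w\}.
$$

By (8), $Mu^{-\gamma}\asymp V^{2/(n+2)}u^{-\beta}\asymp(N/J)\,\omega^{-\beta}$, which completes the proof. $\square$

We can now combine the two bounds.

**Theorem 3.** *Let Assumption 2 hold.*

- (a) *If $w\le J$, then $R(w)\asymp N/w$.*
- (b) *If $n\ge19$ and $w\ge J$, then*

$$
c\left(\frac wJ\right)^{2/(n+2)}\le\frac{R(J)}{R(w)}\le C\left(\frac wJ\right)^{20/(n+2)} .
$$

*In particular, for $n\ge19$ and parameters satisfying Assumption 2, the parallel efficiency $R(1)/(wR(w))$ stays bounded away from zero if and only if $w/J$ stays bounded.*

*Proof.* Assumption 2(B) gives $\max\{J,w\}\le(L/\epsilon)^n$, so the additive term in Theorem 1 is dominated by the first term. Thus

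$$
R(w)\le C\,\frac{N}{\min\{w,J\}}\,\omega^{-2/(n+2)} .
$$

Assumption 2 for $w$ implies it for every smaller batch size. Parts (a) and (b) now follow from Theorem 2, since $\gamma n\le12$ for $n\ge19$. The efficiency lies between $c\,\omega^{-n/(n+2)}$ and $C\omega^{-(n-18)/(n+2)}$, which gives the last statement. $\square$

The experiments in [4] suggest that seeking many minima costs little more than seeking the global one. Our bounds give a worst-case comparison. One prescribed basin of volume $p$, such as that of a global minimizer, needs only $\lceil p^{-1}\ln(1/\alpha)\rceil$ starting points in Algorithm 2. For fixed $\alpha$, and under Assumption 2, the optimal cost of resolving all large basins exceeds the resulting bound by a factor of order $(\ln(1/p))^{n/(n+2)}$.

## 6 Conclusion

In fixed dimension $n\ge8$, for small $p$ and at high accuracy, we determined the number of evaluations needed to resolve all basins of volume at least $p$. A derivative-free method with one shared grid attains this number and parallelizes with constant efficiency over $J$ workers. For $n\ge19$, no algorithm keeps constant efficiency when $w/J$ grows.

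Several questions remain. The exponents $2/(n+2)$ and $20/(n+2)$ in Theorem 3(b) do not match. We have not determined the evaluation complexity for $n\le7$ or the end of linear speedup for $n\le18$. Assumption 2(B) also excludes batches that are very large relative to the accuracy. Finally, our hard functions contain long, nearly flat valleys and a plateau. It would be useful to identify conditions on a simulation under which more than $J$ workers can be used efficiently.
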